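# One Coarse Cover Is Enough: When Belief Geometry Removes the Curse of Horizon in Offline POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Polynomial guarantees for off-policy evaluation (OPE) in partially observable Markov decision processes (POMDPs) usually assume belief coverage, revealing observations, or mixing. We determine exactly which belief geometries make all three unnecessary. Consider time-homogeneous POMDPs, on an arbitrary latent space, whose one-step predictive beliefs lie in a set $\mathcal P$. Suppose the behavior policy plays each action with probability at least $1/C$. Let $\eta_*\in[0,1]$ be the probability mass of these beliefs that no finite measure can dominate. On a countable latent space, $2\eta_*$ is the radius at which the $\ell_1$ covering number of $\mathcal P$ becomes finite.

If $\eta_*=1$, evaluation needs exponentially many trajectories in the horizon $H$. If $\eta_*<1$, maximum likelihood over a realizable class $\mathcal M$ evaluates all history-dependent policies to error $\varepsilon$ from $\mathrm{poly}(H)\,\varepsilon^{-p}\log|\mathcal M|$ trajectories, for every
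$$p>2+\frac{\log C}{\log(1/\eta_*)},$$
and no estimator achieves a smaller exponent. Thus a single cover of constant radius suffices at every accuracy. For beliefs dominated by a measure of mass $\Lambda$, we also show that the degree in $H$ is $|\mathcal A|\Lambda$, up to a logarithmic factor.

## 1 INTRODUCTION

In off-policy evaluation, we estimate the return of a target policy $\pi_e$ from trajectories logged by a behavior policy $\pi_b$. When the state is hidden, both policies may depend on the whole history. Importance sampling still applies, but its cost is exponential in $H$.

Zhu and Lu (2026) proposed to avoid this cost through the geometry of beliefs. They merge histories whose beliefs are close and require the data to cover only the resulting cells. Their bound has two costs. Merging creates a bias, so the cells must shrink with the desired accuracy. Coverage of these small cells must then be assumed, and it is not implied by a behavior policy that randomizes over actions. This leaves the question behind their work open:

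*Which belief geometries, by themselves, make offline evaluation polynomial in the horizon, and at what rate?*

**Our Contributions.** We answer this question for time-homogeneous POMDPs, which is the model they study. The relevant object is the set of one-step predictive beliefs $\mathbb T(\cdot|s,a)$.

- **A transfer inequality (Theorem 1).** Suppose one finite measure dominates each predictive belief up to mass $\eta<1$. Then two models that are close under $\pi_b$ are close under every policy, with a loss polynomial in $H$. We assume no belief coverage, observability, mixing, policy stability, or resets. The bound does not depend on the number of states or observations.
- **An exact characterization (Theorem 2).** For every set of admissible predictive beliefs, this condition is also necessary, and we find the optimal exponent of $1/\varepsilon$.
- **The degree in the horizon (Theorem 4).** Under exact domination by a measure of mass $\Lambda$, the degree is between $\Omega(A\Lambda)$ and $O(A\Lambda\log(C\Lambda))$, where $A$ is the number of actions.

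The guarantees hold for all policies at once, so they also give offline policy optimization. For finite alphabets, no model class is needed (Corollary 2).

## 2 RELATED WORKS

**Belief geometry and OPE.** Lee, Rong and Hsu (2007) bounded the cost of planning by the covering number of the reachable beliefs, and Zhu and Lu (2026) carried this idea to OPE. Future-dependent value functions (Uehara et al., 2023; Zhang and Jiang, 2024) and maximum likelihood (Zhang and Jiang, 2025) have polynomial guarantees under belief coverage and revealing conditions. In the setting of Zhang and Jiang, where kernels may change with the step, multi-step revealing is not enough for a history-dependent $\pi_b$ (Jajoo, 2026; Luo et al., 2026). Kwon et al. (2024) avoid observability assumptions in online latent MDPs.

**Mixing.** The closest rate is that of Hu and Wager (2023). For long-run average reward, with a chain that contracts total variation by a factor $\eta$, they obtain the minimax exponent $2+\log C/\log(1/\eta)$. Their estimator discards the distant past, as do finite-window methods such as that of Jordan and Kamgarpour (2026). We obtain the same exponent for systems that may never forget, and for targets with unlimited memory.

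**Dominated kernels and short words.** Our assumption is a form of the condition of Doeblin (1937), which Yosida and Kakutani (1941) connected to quasi-compactness. It is much weaker than the minorization that also bears Doeblin's name. Ben-Hur, Roitershtein and Siegelmann (2004) showed that quasi-compact analog automata recognize only regular languages. For observed states, exact domination by a multiple of the data distribution is the assumption of Xie and Jiang (2021).

Finite probabilistic automata that agree on short words agree on all words (Paz, 1971). A related polynomial bound for products of matrices of fixed size was conjectured by Epperlein and Wirth (2025); see Colbrook and Stepaniants (2026). Our operators have infinite rank, and no fixed word length determines the model.

**Table 1: Comparison with existing guarantees.** The data models differ between rows, and class-size factors are omitted.

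| Result | Main assumptions | Sample size |
|---|---|---|
| Importance sampling | Action overlap | $C^H\,\mathrm{poly}(H)\,\varepsilon^{-2}$ |
| Zhu and Lu (2026), double sampling | Resets, Lipschitz policy and values, coverage of a shrinking cover | $(\text{coverage})^2\,\mathrm{poly}(H)\,\varepsilon^{-4}$ |
| Zhang and Jiang (2025) | Action overlap, belief coverage, revealing observations | Polynomial in these parameters |
| Hu and Wager (2023) | Action overlap, mixing | $\varepsilon^{-2-\log C/\log(1/\eta)}$ |
| This paper | Action overlap, $\eta_*<1$ (necessary) | $\mathrm{poly}(H)\,\varepsilon^{-p}$ for all $p>2+\frac{\log C}{\log(1/\eta_*)}$ |

## 3 PRELIMINARIES

**Time-homogeneous POMDP:** A model $M$ has a standard Borel latent space $\mathcal S$, a set of $A\ge2$ actions, a countable observation space, and a countable set of reward values in $[0,1]$. It starts from $s_1\sim d_0$. At step $h$ it emits $o_h\sim\mathbb O(\cdot|s_h)$, receives $a_h$, pays $r_h\sim\rho(\cdot|s_h,a_h)$, and moves to $s_{h+1}\sim\mathbb T(\cdot|s_h,a_h)$. The kernels do not depend on $h$. Policies may use the entire observed past. The return is $J_M(\pi)=\mathbb E\sum_{h=1}^Hr_h$.

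**Trajectories:** A *symbol* is a triple $\sigma=(o,a,r)$, and a *word* $u$ is a finite sequence of symbols. The probability of $u$ factors as $\pi(u)P_M(u)$, where $\pi(u)$ is the product of the policy's action probabilities.

**Offline Data:** We observe $n$ independent trajectories $u^{[1]},\dots,u^{[n]}$ of length $H$ from a model $M^\star$ under $\pi_b$.

**Assumption 1 (Action overlap).** At every history, $\pi_b$ gives every action probability at least $1/C$. In particular, $C\ge A\ge 2$.

Given a finite class $\mathcal M\ni M^\star$, let $\hat M$ maximize $\sum_i\log P_M(u^{[i]})$ over $\mathcal M$. This estimator does not use $\pi_b$.

**Other Notations:** For a signed measure $y$, $\|y\|$ is the total variation norm, which is the $\ell_1$ norm on a countable space. For two models we write
$$\Delta_t^2=\sum_{|u|=t}\pi_b(u)\Big(\sqrt{P_M(u)}-\sqrt{P_{M'}(u)}\Big)^2 .$$
Thus $\Delta_t$ is the Hellinger distance between their first $t$ logged steps. It is nondecreasing in $t$.

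## 4 UNIFIED ANALYSIS OVERVIEW

This section states the geometric condition and the main results, and outlines the argument. Proofs are in the appendices.

**Predictive Beliefs and Envelopes:** For any prior, the belief about $s_{h+1}$ before seeing $o_{h+1}$ is a mixture of the distributions $\mathbb T(\cdot|s,a)$. We call these distributions the *predictive beliefs*.

**Definition 1.** A measure $\mu$ is a *$(\Lambda,\eta)$-envelope* of a set $\mathcal P$ of distributions if
$$\|\mu\|\le\Lambda\qquad\text{and}\qquad\|(q-\mu)_+\|\le\eta\quad\text{for all }q\in\mathcal P .$$
Let $\eta_*(\mathcal P)$ be the infimum of those $\eta$ for which an envelope of finite mass exists. A model is *$(\Lambda,\eta)$-dominated* if its predictive beliefs have a $(\Lambda,\eta)$-envelope. We always take $\Lambda\ge1$.

**Lemma 1.**

(a) If $\mathcal P$ is covered by $\Lambda$ balls of radius $2\eta$ centered at distributions, then it has a $(\Lambda,\eta)$-envelope.

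(b) If $\mathcal S$ is countable, then $2\eta_*(\mathcal P)$ is the infimum of the radii at which such a finite cover exists.

(c) If $\sup_{q\in\mathcal P}\mathrm{KL}(q\|q_0)<\infty$ for some distribution $q_0$, then $\eta_*(\mathcal P)=0$.

The simplex has diameter $2$, so a finite cover of any nontrivial radius gives $\eta_*<1$.

**Theorem 1 (Transfer inequality).** Let $\eta\in(0,1)$ and $p>2+\log C/\log(1/\eta)$. There is $K=K(C,\Lambda,\eta,p)$ such that, under Assumption 1, any two $(\Lambda,\eta)$-dominated models satisfy
$$\sup_\pi\sum_{|u|=H}\pi(u)\,|P_M(u)-P_{M'}(u)|\le(2H)^K\Delta_H^{2/p}\qquad\text{for all }H\ge1 .$$
The two models may have different latent spaces and different envelopes.

The bound has no additive term in $\eta$. A coarse cover affects the rate but creates no bias.

**Corollary 1 (Finite sample guarantee).** Let every model in $\mathcal M$ be $(\Lambda,\eta)$-dominated, and let $p$ be as above. For some $K'=K'(C,\Lambda,\eta,p)$, if
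$$n\ge(2H)^{K'}\varepsilon^{-p}\log(|\mathcal M|/\delta),$$
then $\sup_\pi|J_{\hat M}(\pi)-J_{M^\star}(\pi)|\le\varepsilon$ with probability at least $1-\delta$. On this event, an optimal policy of $\hat M$ is $2\varepsilon$-optimal in $M^\star$.

To state the converse, fix $A$, $C$ and a nonempty set $\mathcal P$ of distributions on $\mathcal S$. An *instance* consists of a class of at most $m$ models with predictive beliefs in $\mathcal P$, a behavior policy satisfying Assumption 1, and a target policy. Let $n_*(H,\varepsilon,m)$ be the least $n$ such that every instance admits an estimator whose error is at most $\varepsilon$ with probability at least $3/4$ under each of its models. Let $p_*(\mathcal P)$ be the infimum of those $p$ for which some $K$ gives
$$n_*(H,\varepsilon,m)\le(2H)^K\varepsilon^{-p}\log m\qquad\text{for all }H\ge1,\ \varepsilon\in(0,1),\ m\ge2 .$$

**Theorem 2 (Characterization).** For every $\mathcal P$,
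$$p_*(\mathcal P)=2+\frac{\log C}{\log(1/\eta_*(\mathcal P))},$$
read as $2$ when $\eta_*=0$ and as $\infty$ when $\eta_*=1$. In the last case, $n_*(H,1/10,2)\ge C^{H-1}/2$ for every $H$.

### 4.1 The Analysis in a Nutshell

For $\sigma=(o,a,r)$, let $D_\sigma$ multiply a signed measure by the function $s\mapsto\mathbb O(o|s)\rho(r|s,a)$. Let $\mathbb T_a$ apply the transition under action $a$. Put
$$B_\sigma=\mathbb T_aD_\sigma,\qquad B_u=B_{u_t}\cdots B_{u_1},$$
so that $P_M(u)=(B_ud_0)(\mathcal S)$. For a seminorm $f$, define
$$(\mathcal T_tf)(y)=\sup_\pi\sum_{|u|=t}\pi(u)\,f(B_uy).$$

To compare two models, we run them on the disjoint union of their latent spaces and follow the signed belief $x=d_0-d_0'$. A seminorm $N$ measures how visible a signed belief is in the next few steps. The data tell us that $N(x)$ is small. Visibility can grow by a constant factor at each step, which is the source of the curse of horizon.

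The argument has three steps.

1. We construct a bounded monotone potential on the visibility scales $\lambda\in(0,1]$. This cuts the scales into boundedly many intervals on which the potential barely changes.
2. Within one interval, an evolving belief splits into a much less visible part and a remainder that is smaller by a fixed factor. Repeating the split shows that little mass crosses the interval.
3. We merge the less visible parts after each split. Their sum is bounded because the evolution itself is bounded. Each interval therefore costs only a factor $O(H)$.

The following statement isolates steps 2 and 3.

**Theorem 3 (Meta-theorem).** Let $X$ be a normed space of signed measures that every $B_\sigma$ maps into itself, and let $N$ be a seminorm on $X$. Let $k\ge1$ be an integer, $R,L\ge1$, and $0<\theta\le1/8$. Assume:

(i) $\mathcal T_t\|\cdot\|_X\le R\|\cdot\|_X$ for all $t$.

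(ii) $N\le4\|\cdot\|_X$ and $\mathcal T_kN\le LN$.

(iii) There is a continuous nonincreasing $\Psi:(0,1]\to[0,W]$ with the following property. If $\lambda'<\lambda$ and $\Psi(\lambda')-\Psi(\lambda)\le1$, then for every $y\in X$ and every $\pi$ there are splittings $B_uy=v_u+z_u$ in $X$ with
$$\sum_{|u|=k}\pi(u)\Big(\|v_u\|_X+\frac{N(z_u)}{\lambda'}\Big)\le\theta\|y\|_X+\frac{L\,N(y)}{\lambda}.\tag{1}$$

Then, for $\|x\|_X\le2$ and $H\ge1$,
$$(\mathcal T_{kH}N)(x)\le12R\Big(\frac{4RH}{\theta}\Big)^{W+1}N(x)^\alpha,\qquad\alpha=\frac{\log(1/(2\theta))}{\log(L/\theta)} .$$

### 4.2 Why Cover the Predictive Beliefs?

One might instead cover only the beliefs reachable from $d_0$ given past observations and actions. Without a coverage assumption, this fails even when those beliefs lie on a curve of bounded length.

**Proposition 1.** For every $H$ divisible by $4$, there are two models with the following properties. Their reachable beliefs have $r$-covering number at most $4/r+2$ for all $r>0$. For some $\pi_b$ satisfying Assumption 1, evaluating a constant-action target to error below $H/4$, with probability $3/4$, needs at least $C^{H/4}/2$ trajectories.

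## 5 EXAMPLES OF APPLICATION

### 5.1 Noisy Latent Dynamics

**Example 1.** Let $\mathcal S\subset\mathbb R^d$ have finite volume, and let the transition density be at most $D$. For instance, $s_{h+1}$ may be an arbitrary measurable function of $(s_h,a_h)$ plus noise with a bounded density. The model is $(D\,\mathrm{vol}(\mathcal S),0)$-dominated, so Corollary 1 applies with every $p>2$. The dynamics may have absorbing regions, cycles, or arbitrarily slow transitions. The sensor is arbitrary.

**Example 2.** On $[0,1]$, let $q_i$ be uniform on the points whose $i$th binary digit is $1$. These beliefs are at mutual distance $1$, so their covering number is infinite at every radius below $1/2$. Yet twice Lebesgue measure dominates them, and $p_*=2$.

Under exact domination, the envelope mass determines the degree in $H$.

**Theorem 4 (Degree in the horizon).**

(a) There is an absolute constant $c$ such that, if all models in $\mathcal M$ are $(\Lambda,0)$-dominated and $\varepsilon\in(0,1)$, the conclusion of Corollary 1 holds for
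$$n\ge\big((2\Lambda H)^{A\Lambda}/\varepsilon\big)^{c\log(C\Lambda)}\log(|\mathcal M|/\delta).$$

(b) For integers $d\ge2$ and $H\ge4Ad$, there are two $(2d,0)$-dominated models and a target with the following property. Under uniformly random actions, achieving error at most $H/4$ with probability $3/4$ requires
$$n\ge\tfrac12\big(H/(4Ad)\big)^{A(d-1)} .$$

### 5.2 Finite Alphabets without a Model Class

**Corollary 2.** Fix finite observation and reward alphabets, and fix $C$, $\Lambda$ and $\eta<1$. If $\pi_b$ is known, all policies in an unknown $(\Lambda,\eta)$-dominated model can be evaluated simultaneously to error $\varepsilon\in(0,1)$, with probability $3/4$, from $\mathrm{poly}(H,1/\varepsilon)$ trajectories. The estimator reads only the first $O(\log(2H/\varepsilon))$ steps of each trajectory.

**Remark 1 (Mixing and forgetting).** If each $\mathbb T_a$ contracts the distance between distributions by a factor $\eta$, then $\sum_a\mathbb T(\cdot|s_0,a)$ is an $(A,\eta)$-envelope for any fixed $s_0$.

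The proof of Lemma 3 below also applies when $j$ steps are grouped into one symbol, since it never uses that the next state is independent of the emitted output. Theorem 1 therefore holds for $p>2+j\log C/\log(1/\eta)$ if the beliefs reached from point priors after $j$ symbols have a $(\Lambda,\eta)$-envelope. With finite alphabets, this includes every filter that forgets its prior uniformly.

## A THE UNIFIED ANALYSIS

**Proof of Theorem 3.** In this appendix, $\|\cdot\|$ denotes $\|\cdot\|_X$. Fix $H$, and put $\vartheta=2\theta\le1/4$ and $\Gamma=8RH/\vartheta$. Define
$$\Phi(\lambda)=\max\Big\{\lambda,\ \sup\big\{(\mathcal T_{kt}N)(y):0\le t\le H,\ \|y\|+N(y)/\lambda\le1\big\}\Big\}.$$
The function $\Phi$ is nondecreasing, and $\Phi(1)\le4R$ by (i) and (ii). We show that every pair $\lambda'<\lambda$ as in (iii) satisfies
$$\Phi(\lambda')\le\Gamma\,(\lambda'/\lambda)^\alpha\,\Phi(\lambda).\tag{2}$$

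Let $\ell\ge0$ be the largest integer with $(2L/\vartheta)^\ell\le\lambda/\lambda'$. Since $\vartheta=(2L/\vartheta)^{-\alpha}$,
$$\vartheta^{\ell+1}<(\lambda'/\lambda)^\alpha .\tag{3}$$
If $\vartheta^\ell>1/(8RH)$, then $\Gamma(\lambda'/\lambda)^\alpha>1$, and (2) follows by monotonicity. So assume $\vartheta^\ell\le1/(8RH)$. In particular, $\ell\ge1$.

*Fields.* Fix $\pi$, and fix $y$ with $\|y\|+N(y)/\lambda'\le1$. A *field at time $t$* is a family $v=(v_u)_{|u|=kt}$ in $X$. Put
$$\|v\|=\sum_u\pi(u)\|v_u\|,\qquad N(v)=\sum_u\pi(u)N(v_u),\qquad(Bv)_{uw}=B_wv_u\quad(|w|=k).$$
The continuation of $\pi$ after any word is a policy. So (i), (ii) and (1) hold for fields, by applying them at each word and summing.

*Decomposition.* We define fields $v_{t,j}$ at time $t$, for $0\le j\le\ell$. Start with $v_{0,0}=y$ and $v_{0,j}=0$ for $j\ge1$. For $j<\ell$, use (1) to write
$$Bv_{t,j}=v_{t+1,j+1}+z_{t,j},\qquad\text{and set}\qquad v_{t+1,0}=\sum_{j<\ell}z_{t,j}.$$
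The fields $v_{t,\ell}$ are not split again. By induction on $t$,
$$B^ty=\sum_{j<\ell}v_{t,j}+\sum_{i=1}^tB^{t-i}v_{i,\ell}.\tag{4}$$

*Invariant.* We claim that, for $t\le H$ and $j\le\ell$,
$$\|v_{t,j}\|\le2R\vartheta^j,\qquad N(v_{t,j})\le2R\lambda'(2L)^j .\tag{5}$$
This holds at $t=0$. Suppose it holds up to time $t<H$. For $j<\ell$, the choice of $\ell$ gives $L(2L/\vartheta)^j\lambda'/\lambda\le\vartheta/2$. Hence (1) yields
$$\|v_{t+1,j+1}\|+\frac{N(z_{t,j})}{\lambda'}\le2R\vartheta^j\Big(\theta+\frac{\vartheta}{2}\Big)=2R\vartheta^{j+1}.$$
It follows that
$$N(v_{t+1,j+1})\le LN(v_{t,j})+N(z_{t,j})\le2R\lambda'(2L)^{j+1},\qquad N(v_{t+1,0})\le2R\lambda'\sum_{j\ge1}\vartheta^j\le2R\lambda' .$$
It remains to bound $\|v_{t+1,0}\|$. Solving (4) for this field and using (i) gives
$$\|v_{t+1,0}\|\le R+2R\sum_{j\ge1}\vartheta^j+HR\cdot2R\vartheta^\ell\le R+\tfrac23R+\tfrac14R\le2R .$$
This proves (5).

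*Conclusion.* We have $\lambda'(2L)^\ell\le\lambda\vartheta^\ell$. So (5) gives
$$\sum_{j<\ell}N(v_{t,j})\le2R\lambda\vartheta^\ell,\qquad\|v_{i,\ell}\|+N(v_{i,\ell})/\lambda\le4R\vartheta^\ell .$$
Apply the definition of $\Phi(\lambda)$ to each vector in each field $v_{i,\ell}$. Then (4) gives, for $t\le H$,
$$N(B^ty)\le2R\lambda\vartheta^\ell+4RH\vartheta^\ell\Phi(\lambda)\le6RH\vartheta^\ell\Phi(\lambda).$$
Together with (3) and $\lambda'\le(\lambda'/\lambda)^\alpha\lambda$, this proves (2).

Now let $\|x\|\le2$. The theorem is immediate from (i) and (ii) if $N(x)=0$ or $N(x)\ge1$. Otherwise, continuity of $\Psi$ lets us cut $[N(x),1]$ into at most $W+1$ intervals on each of which $\Psi$ changes by at most $1$. Multiplying (2) over these intervals gives
$$(\mathcal T_{kH}N)(x)\le3\Phi(N(x))\le12R\,\Gamma^{W+1}N(x)^\alpha .\qquad\square$$

## B TRANSFER UNDER AN ENVELOPE

**Proof of Lemma 1.** For (a), take $\mu$ to be the sum of the centers, and use $\|(q-q')_+\|=\|q-q'\|/2$ for distributions.

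For (b), one inequality follows from (a). Conversely, let $\mu$ be a $(\Lambda,\eta)$-envelope, let $\beta>0$, and choose a nonempty finite set $F$ with $\mu(F^c)\le\beta$. Every $q\in\mathcal P$ has $q(F^c)\le\eta+\beta$. So $q$ is within $2(\eta+\beta)$ of the simplex on $F$, which has a finite $\beta$-cover.

For (c), let $I$ bound the divergence. Then $\mathbb E_q[\log^+(dq/dq_0)]\le I+1/e$. By Markov's inequality,
$$\|(q-\Lambda q_0)_+\|\le q(dq/dq_0>\Lambda)\le(I+1/e)/\log\Lambda,$$
which tends to $0$ as $\Lambda\to\infty$. $\square$

### B.1 Setup

Fix two $(\Lambda,\eta)$-dominated models. Let $\mathcal S$ be the disjoint union of their latent spaces and $\mu$ the sum of their envelopes, so $\|\mu\|\le2\Lambda$. Let $X$ be the space of finite signed measures with norm $\|\cdot\|$, and put $x=d_0-d_0'$. Define
$$[y]_t=\sup_\pi\sum_{|u|=t}\pi(u)\,|(B_uy)(\mathcal S)|,\qquad N(y)=\sum_{t\ge0}C^{-t/2}[y]_t .$$
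The left side of Theorem 1 is $[x]_H$.

For every policy, $\sum_\sigma\pi(\sigma)D_\sigma$ is the identity. Therefore $[y]_t$ is nondecreasing in $t$, $[y]_t\le\|y\|$, and condition (i) holds with $R=1$. Concatenating policies gives $\mathcal T_k[\cdot]_t\le[\cdot]_{t+k}$. Hence (ii) holds with $L=C^{k/2}$.

Since $\pi(u)\le C^t\pi_b(u)$ for $|u|=t\le H$, Cauchy–Schwarz gives
$$[x]_t\le2C^{t/2}\Delta_t\qquad(t\le H).\tag{6}$$

Split $\mathbb T=\mathbb T^0+\mathbb T^1$, where $\mathbb T^0(\cdot|s,a)=\mathbb T(\cdot|s,a)\wedge\mu$. Correspondingly $B_\sigma=B_\sigma^0+B_\sigma^1$, where both parts are positive operators and
$$|B^0_\sigma y|\le\|D_\sigma y\|\,\mu,\qquad\|B^0_\sigma y\|\le\|D_\sigma y\|,\qquad\|B^1_\sigma y\|\le\eta\|D_\sigma y\| .\tag{7}$$
Write $B_w^1$ for the product of the operators $B^1_\sigma$ along a word $w$. Let $\nu(w)=\|B_w\mu\|$. For every $\pi$,
$$\sum_{|w|=j}\pi(w)\nu(w)=\|\mu\|,\qquad\sum_{|w|=j}\nu(w)=A^j\|\mu\| .\tag{8}$$

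### B.2 A Bounded Potential

The first lemma is a quantitative form of the classical fact that two dominated steps form a compact operator.

**Lemma 2.** For $\zeta>0$ there is $n_0=n_0(\Lambda,\zeta)$ with the following property. For each word $w$ of length $j\ge1$, there is a set $\mathcal G_w\subset\{g:|g|\le\mu\}$ of at most $n_0$ signed measures such that
$$\min_{\hat g\in\mathcal G_w}\|B^0_{w_j}B^1_{w_{<j}}(g-\hat g)\|\le\zeta\,\nu(w)\qquad\text{whenever }|g|\le\mu .$$

*Proof.* Let $\varpi=D_{w_j}B^1_{w_{<j}}\mu$, so $\|\varpi\|\le\nu(w)$. We may assume $\varpi\ne0$; put $\bar\varpi=\varpi/\|\varpi\|$. If $|g|\le\mu$, then $D_{w_j}B^1_{w_{<j}}g=f\varpi$ for a function $|f|\le1$.

Let $\tau_s$ be the $\mu$-density of $\mathbb T^0(\cdot|s,a)$, where $a$ is the action in $w_j$. Since $0\le\tau_s\le1$ and $\int\tau_s\,d\mu\le1$, we have $\|\tau_s\|_{L^2(\mu)}\le1$. So the map $f\mapsto\int f(s)\tau_s\,d\bar\varpi(s)$ from $L^2(\bar\varpi)$ to $L^2(\mu)$ has Hilbert–Schmidt norm at most $1$.

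For each $d$, this map is within $d^{-1/2}$ of a contraction of rank at most $d$. The image of the unit ball is therefore covered by $(1+2\sqrt d)^d$ balls of radius $2/\sqrt d$. For each ball that contains the image of an admissible $g$, put one such $g$ in $\mathcal G_w$. The resulting error in $\|\cdot\|$ is at most $4\|\varpi\|\sqrt{2\Lambda/d}$. Take $d=\lceil32\Lambda/\zeta^2\rceil$. $\square$

There may be infinitely many words, so these nets do not combine into one finite net. The next lemma averages over them using the summable weights $\nu(w)$.

**Lemma 3.** For every $k\ge2$, condition (iii) holds with $L=C^{k/2}$, $\theta=(2k+3)\eta^{k-1}$, and some $W=W(A,\Lambda,\eta,k)$.

*Proof.* Put $\zeta=\eta^{k-1}/(10k^2\Lambda)$, and fix the sets $\mathcal G_w$ from Lemma 2. For $1\le j\le|w|$, let
$$E_{w,j}=B_{w_{>j}}B^0_{w_j}B^1_{w_{<j}} .$$

*Step 1: codebooks and the potential.* A *$w$-atom* is a measure of the form
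$$\nu(w)^{-1}\sum_{j=1}^{|w|}E_{w,j}\hat g_j,\qquad\hat g_j\in\mathcal G_{w_{\le j}},$$
taken to be $0$ if $\nu(w)=0$. Its norm is at most $1$, because $\sum_jE_{w,j}\mu\le B_w\mu$.

For $1\le|w|<k$, let $\mathcal C_w$ consist of all sums $\sum_{w'}\beta_{w'}c_{w'}$. Here $w'$ runs over the nonempty suffixes of $w$, each $c_{w'}$ is a $w'$-atom, and the $\beta_{w'}$ are nonnegative multiples of $\zeta$ with sum at most $1$. The set $\mathcal C_w$ lies in the unit ball and has at most $n_1=(1+1/\zeta)^kn_0^{k^2}$ elements.

We use Peetre's $K$-functional (see Bergh and Löfström, 1976),
$$\kappa_\lambda(y)=\inf_z\big\{\|y-z\|+N(z)/\lambda\big\}.$$
It is a seminorm, and $\kappa_\lambda(y)\le\min\{\|y\|,N(y)/\lambda\}$. For $\lambda'<\lambda$ we have $\kappa_\lambda\le\kappa_{\lambda'}\le(\lambda/\lambda')\kappa_\lambda$. Define
$$\Psi(\lambda)=\zeta^{-2}\sum_{1\le|w|<k}\nu(w)\sum_{c\in\mathcal C_w}\kappa_\lambda(c).$$
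This function is continuous and nonincreasing. By (8), it is at most $W=2\Lambda kA^kn_1/\zeta^2$.

*Step 2: approximation by codewords.* Fix $\pi$ and $y$. By homogeneity, assume $\|y\|=1$. All errors below are norms summed over $|u|=k$ with weights $\pi(u)$.

Expand every factor of $B_u$ as $B^0+B^1$. By (7), the $k+1$ terms with at most one factor $B^0$ contribute an error of at most $(k+1)\eta^{k-1}$. Group the remaining terms by the positions $i$ and $i+j$ of their first two factors $B^0$. By (7),
$$B^0_{u_i}B^1_{u_{<i}}y=b_ig_i,\qquad b_i=\|D_{u_i}B^1_{u_{<i}}y\|,\qquad|g_i|\le\mu .$$
Both $b_i$ and $g_i$ depend only on $u_{\le i}$, and
$$\sum_{u_{\le i}}\pi(u_{\le i})\,b_i\le1 .\tag{9}$$
The remaining terms sum to $\sum_{i<k}b_i\sum_jE_{u_{>i},j}\,g_i$.

In the term $(i,j)$, replace $g_i$ by its approximation from $\mathcal G_{u_{i+1}\cdots u_{i+j}}$. This choice depends only on $u_{\le i+j}$. We may therefore sum first over the later symbols, using (i), and then apply Lemma 2, (8) and (9). The error is at most $2\Lambda\zeta$ for each pair $(i,j)$, and at most $2k^2\Lambda\zeta$ in total.

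The result is $\sum_{i<k}m_i(u)c_i(u)$, where $m_i(u)=b_i\nu(u_{>i})$ and $c_i(u)$ is a $u_{>i}$-atom. Let $m(u)=\sum_im_i(u)$. By (8) and (9), $\sum_u\pi(u)m(u)\le2k\Lambda$.

If $m(u)=0$, put $c(u)=0$. Otherwise, round $m_i(u)/m(u)$ down to a multiple $\beta_i$ of $\zeta$, and put $c(u)=\sum_i\beta_ic_i(u)$. Rounding adds an error of at most $2k^2\Lambda\zeta$. Hence
$$\sum_u\pi(u)\,\|B_uy-m(u)c(u)\|\le e_0:=(k+1)\eta^{k-1}+4k^2\Lambda\zeta .\tag{10}$$

*Step 3: the weight of each codebook.* Suppose $m(u)>0$. Since $\zeta\le1/k$, some $\beta_i$ is positive. Let $i$ be the first such index, and put $w(u)=u_{>i}$. Then $c(u)\in\mathcal C_{w(u)}$ and $m(u)\le b_i\nu(w(u))/\zeta$.

For a fixed word $w$, the index $i=k-|w|$ is fixed. Using $\pi(u)\le\pi(u_{\le i})$ and (9),
$$\sum_{u:\,w(u)=w}\pi(u)\,m(u)\le\nu(w)/\zeta .\tag{11}$$

*Step 4: the splitting.* Suppose $\lambda'<\lambda$ and $\Psi(\lambda')-\Psi(\lambda)\le1$. Since $\kappa_{\lambda'}\ge\kappa_\lambda$, (11) gives
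$$\sum_u\pi(u)\,m(u)\big(\kappa_{\lambda'}(c(u))-\kappa_\lambda(c(u))\big)\le\zeta .$$
Applying (10) twice, and then (ii),
$$\sum_u\pi(u)\kappa_{\lambda'}(B_uy)\le2e_0+\zeta+\sum_u\pi(u)\kappa_\lambda(B_uy)\le2e_0+\zeta+\frac{LN(y)}{\lambda}.$$
Finally, $2e_0+\zeta<(2k+3)\eta^{k-1}$. The inequality is strict, so near-minimizers in the definition of $\kappa_{\lambda'}$ satisfy (1). $\square$

### B.3 From Short to Long Horizons

**Proof of Theorem 1.** With $\theta$ and $L$ as in Lemma 3,
$$\frac2\alpha=\frac{2\log(L/\theta)}{\log(1/(2\theta))}\longrightarrow2+\frac{\log C}{\log(1/\eta)}\qquad(k\to\infty).$$
Fix $k$ with $\theta\le1/8$ and $\alpha\ge2/p$, and put $D=W+1$. The constants $c_1,c_2$ below depend only on $(C,\Lambda,\eta,p)$, since $A\le C$. As $|y(\mathcal S)|\le N(y)$, Theorem 3 gives
$$[x]_t\le[x]_{kt}\le(\mathcal T_{kt}N)(x)\le c_1t^DN(x)^\alpha\qquad\text{for all }t\ge1 .\tag{12}$$

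Split the series $N(x)=N_1+N_2$ into its terms with $t\le H$ and with $t>H$. By (6) and (12),
$$N_1\le4H\Delta_H,\qquad N_2\le c_2H^DC^{-H/2}N(x)^\alpha .$$
If $N_1\ge N_2$, then (12) gives $[x]_H\le c_1H^D(8H\Delta_H)^\alpha$.

Otherwise $N(x)^{1-\alpha}\le2c_2H^DC^{-H/2}$. Taking a weighted geometric mean of (6) and (12),
$$[x]_H\le\big(2C^{H/2}\Delta_H\big)^\alpha\big(c_1H^DN(x)^\alpha\big)^{1-\alpha}\le(4c_2)^\alpha c_1^{1-\alpha}H^D\Delta_H^\alpha .$$
In both cases the theorem follows, because $\Delta_H\le\sqrt2$ and $\alpha\ge2/p$. $\square$

**Proof of Corollary 1.** We use the standard likelihood argument. Apply Markov's inequality to the square root of the likelihood ratio. A fixed $M$ has likelihood at least that of $M^\star$ with probability at most $(1-\Delta_H^2/2)^n$. By a union bound, with probability at least $1-\delta$,
$$\Delta_H(\hat M,M^\star)^2\le2\log(|\mathcal M|/\delta)/n .\tag{13}$$
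Now apply Theorem 1 and $|J_{\hat M}(\pi)-J_{M^\star}(\pi)|\le H[x]_H$. $\square$

**Proof of Corollary 2.** We may assume $\eta>0$. For $t\le H$, (6) and $[x]_j\le2$ give
$$N(x)\le2(t+1)\Delta_t+5C^{-t/2}.$$
Take $t=\min\{H,\lceil c\log(2H/\varepsilon)\rceil\}$. For large enough constants $c,c'$, the bound $\Delta_t\le(\varepsilon/(2H))^{c'}$ implies $H[x]_H\le\varepsilon$. This follows from (12) if $t<H$, and from Theorem 1 if $t=H$.

The number $Z$ of words of length $t$ is polynomial in $H/\varepsilon$. The empirical law of the first $t$ steps has expected squared Hellinger error at most $Z/n$, since this error is bounded by the $\chi^2$ divergence. Choose a $(\Lambda,\eta)$-dominated model whose Hellinger distance to the empirical law is within $1/n$ of the infimum. With probability at least $3/4$, it has $\Delta_t\le4\sqrt{Z/n}+1/n$. A polynomial $n$ therefore suffices. $\square$

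## C NECESSITY OF THE ENVELOPE

We use the two-point method. Suppose the target values in two models differ by more than $2\varepsilon$. An estimator with error at most $\varepsilon$, with probability $3/4$ under each, forces the two data laws to have total variation distance at least $1/2$. Here that distance is half the norm of their difference.

**Proof of Theorem 2.** For $\eta_*<1$, the upper bound is Corollary 1 with $\eta\downarrow\eta_*$. The bound $p_*\ge2$ follows from estimating a Bernoulli reward at $H=1$. It remains to show that, for $0<\eta<\eta_*$ and every $H$,
$$n_*(H,\eta^H/5,2)\ge C^{H-1}\eta^{-2H}/8 .\tag{14}$$
Letting $H\to\infty$ in (14) gives $p_*\ge2+\log C/\log(1/\eta)$, and we then let $\eta\uparrow\eta_*$. If $\eta_*=1$, the choice $\eta^H=1/2$ gives the last claim of the theorem.

We embed in $\mathcal P$ a chain of the kind used by Krishnamurthy, Agarwal and Langford (2016) and Hu and Wager (2023). Fix $n$ below the right side of (14), and fix $\eta'\in(\eta,\eta_*)$. Choose $\beta>0$ with $H\beta\le\eta'-\eta$ and $2nH^2\beta\le1/4$.

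*Nearly disjoint beliefs.* Take any $q_0\in\mathcal P$. Given $q_0,\dots,q_{i-1}$, let $\mu_i=\beta^{-1}\sum_{j<i}q_j$. Since $\eta'<\eta_*$, there are $q_i\in\mathcal P$ and a set $F_i$ with $q_i(F_i)-\mu_i(F_i)>\eta'$. Hence
$$q_i(F_i)>\eta',\qquad q_j(F_i)\le\beta\quad(j<i).$$
Continue up to $i=H$. The *stage* of a state $s$ is the largest $i$ with $s\in F_i$, or $0$ if there is none. A draw from $q_i$ *skips* if its stage exceeds $i$, which has probability at most $H\beta$. For $i\ge1$, its stage equals $i$ with probability at least $\eta$.

*The models.* There is one observation, and $d_0=q_1$. One action, called go, sends every state of stage $i\in\{1,\dots,H-1\}$ to $q_{i+1}$. All other state–action pairs lead to $q_0$. The target always plays go. The behavior policy plays go with probability $1/C$ and spreads the remaining probability evenly.

Let $\gamma\ge\eta^H$ be the probability, under the target, of reaching stage $H$ without a skip. In $M_\pm$, rewards are Bernoulli with mean $1/2\pm\eta^H/(4\gamma)$ at stage $H$, and with mean $1/2$ elsewhere. The target values differ by at least $\eta^H/2$.

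*Indistinguishability.* Modify each trajectory law by replacing all rewards with fair coins whenever a skip occurs. This changes each law by at most $H^2\beta$ in total variation.

Without a skip, stage $H$ can be reached only at step $H$, after $H-1$ consecutive go actions. So under the modified laws all rewards are independent fair coins, with one exception. After those actions, the last reward has mean $1/2\pm\eta^H/4$. The two modified laws therefore have KL divergence at most $C^{-(H-1)}\eta^{2H}$.

By Pinsker's inequality, the original data laws are at distance at most
$$2nH^2\beta+\sqrt{nC^{-(H-1)}\eta^{2H}/2}<1/2 .$$
This proves (14). $\square$

**Proof of Proposition 1.** Let $j=H/4$ and $\mathcal S=\{0,\dots,2j\}\cup\{\bot\}$. There is one observation, and $d_0$ is uniform on $\{j+1,\dots,2j\}$. The action go maps $i$ to $\max\{i-1,0\}$. All other actions lead to the absorbing state $\bot$. One model pays $1$ at state $0$, and all other rewards in both models are $0$.

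The reachable beliefs are the point mass at $\bot$ and at most $2j+1$ successive shifts of $d_0$. Consecutive shifts are at distance at most $2/j$, so they lie on a path of length at most $4$. This gives the covering bound.

The values of always playing go differ by at least $H/2$. If $\pi_b$ plays go with probability $1/C$, a trajectory reaches $0$ with probability at most $C^{-j}$. So the data laws are at distance at most $nC^{-j}$. $\square$

## D THE DEGREE IN THE HORIZON

**Proof of Theorem 4(a).** We apply Theorem 3 in a Hilbert space, with $k=1$. Keep $\mathcal S$, $x$ and $[\cdot]_t$ from Appendix B. Add both initial distributions to $\mu$, so that $\|\mu\|\le4\Lambda$, and define $\nu(w)=\|B_w\mu\|$ with this $\mu$.

Let $X$ be the space of signed measures with density in $L^2(\mu)$, with norm $\|\cdot\|_2$. Then $\|x\|_2\le\sqrt2$, and $\tau_{s,a}=\mathbb T(\cdot|s,a)$ has $\|\tau_{s,a}\|_2\le1$.

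*Condition (i).* We have $B_\sigma y=\int\tau_{s,a}\,d(D_\sigma y)(s)$. So $\|B_\sigma y\|_2\le\|D_\sigma y\|$, and for $t\ge1$,
$$(\mathcal T_t\|\cdot\|_2)(y)\le\|y\|\le2\sqrt\Lambda\,\|y\|_2 .$$
Take $R=2\sqrt\Lambda$. The same representation and Cauchy–Schwarz give, for every bounded operator $Q$ on $X$,
$$\sum_\sigma\pi(\sigma)\|QB_\sigma y\|_2\le\int\max_a\|Q\tau_{s,a}\|_2\,d|y|\le\|y\|_2\Big(\int\sum_a\|Q\tau_{s,a}\|_2^2\,d\mu\Big)^{1/2}.\tag{15}$$

*Condition (ii).* We use a discounted version of the outcome covariance of Zhang and Jiang (2024). With $0/0=0$, put
$$N(y)^2=\sum_wC^{-3|w|}\,\frac{(B_wy)(\mathcal S)^2}{\nu(w)},$$
where the sum runs over all words, including the empty one. By Cauchy–Schwarz, words of length $t$ contribute at most $C^{-3t}A^t\|y\|_2^2$. Hence $N(y)^2\le\frac43\|y\|_2^2$, and $N(y)=\|Gy\|_2$ for a bounded positive semidefinite operator $G$.

Domination gives $B_\sigma\mu\le\nu(\sigma)\mu$, so $\nu(\sigma w)\le\nu(\sigma)\nu(w)$. Therefore
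$$\sum_\sigma N(B_\sigma y)^2/\nu(\sigma)\le C^3N(y)^2 .$$
By Cauchy–Schwarz and (8), $\mathcal T_1N\le(L/2)N$ with $L=4\sqrt\Lambda\,C^{3/2}$.

*Condition (iii).* Let $F_\lambda=G(G+\lambda)^{-1}$, and put
$$\Psi(\lambda)=256\int\sum_a\langle\tau_{s,a},F_\lambda\tau_{s,a}\rangle\,d\mu(s).$$
This function is continuous and nonincreasing, with values in $[0,1024A\Lambda]$.

For $\lambda'<\lambda$, set $v_\sigma=F_{\lambda'}B_\sigma y$ and $z_\sigma=B_\sigma y-v_\sigma$. Then $Gz_\sigma=\lambda'v_\sigma$. With $Q=F_{\lambda'}-F_\lambda$,
$$\|v_\sigma\|_2+\frac{N(z_\sigma)}{\lambda'}=2\|v_\sigma\|_2\le2\|QB_\sigma y\|_2+\frac{2N(B_\sigma y)}{\lambda}.$$
Since $0\preceq Q\preceq I$, we have $\|Q\tau\|_2^2\le\langle\tau,Q\tau\rangle$. So if $\Psi(\lambda')-\Psi(\lambda)\le1$, then (15) gives (1) with $\theta=1/8$.

*Conclusion.* The empty word shows that $|y(\mathcal S)|\le2\sqrt\Lambda\,N(y)$. Theorem 3 now gives
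$$[x]_H\le(2\Lambda H)^{O(A\Lambda)}N(x)^\alpha,\qquad\alpha=\frac{\log4}{\log(8L)}\le\frac12 .$$
Because $\nu(w)\ge P_M(w)+P_{M'}(w)$, words of length $t$ contribute at most $2C^{-2t}\Delta_t^2$ to $N(x)^2$ if $t\le H$, and at most $2C^{-2t}$ otherwise. Thus
$$N(x)^2\le3\Delta_H^2+C^{-2H}.$$
If $\Delta_H\ge C^{-H}$, then $N(x)\le2\Delta_H$. If not, (6) gives $[x]_H\le2\Delta_H^{1/2}\le2\Delta_H^\alpha$. In both cases $[x]_H\le(2\Lambda H)^{O(A\Lambda)}\Delta_H^\alpha$. Since $1/\alpha=O(\log(C\Lambda))$, (13) completes the proof. $\square$

**Proof of Theorem 4(b).** A state has $A$ registers. Each holds a position in $\{1,\dots,d\}$ and a sign. The observation shows all positions and no signs. Initially register $1$ holds $(1,+1)$, and the others are independent and uniform.

Action $a$ reads the pair $(i,b)$ in register $a$ and writes to one register:

- If $i<d$, it writes to register $a$ the pair $(i+1,b)$ with probability $\gamma=4Ad/H$, and $(i,b)$ otherwise.
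- If $i=d$ and $a<A$, it writes $(1,b)$ to register $a+1$.
- If $i=d$ and $a=A$, it writes $(d,b)$ to register $A$.

All other registers are redrawn uniformly. Every predictive belief is at most $2d$ times the uniform distribution, so the model is $(2d,0)$-dominated. In $M_\pm$ the reward is $(1\pm b)/2$ in the third case and $1/2$ otherwise.

Call the initial sign in register $1$ the *token*. It survives as long as each action reads the register that holds it. The target uses the observed positions to follow the token. In expectation it needs at most $Ad/\gamma=H/4$ steps to bring the token to position $d$ of register $A$. The two target values therefore differ by at least $3H/4$.

Under uniform actions, the token advances from a position $i<d$ before being lost with probability
$$\frac{\gamma/A}{1-(1-\gamma)/A}\le\gamma .$$
It must do so $A(d-1)$ times before it can affect a reward. Couple the two models by negating every freshly drawn sign. Their trajectories then agree unless the token affects a reward. So the data laws are at distance at most $n\gamma^{A(d-1)}$, and the two-point method gives the claim. $\square$

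## E LIMITATIONS

Time homogeneity is essential. If rewards may depend on the step, two states already suffice for an exponential lower bound: one state records that every action so far was go, and the rewards differ only at step $H$. We also require every action to have probability bounded below, and Corollary 1 assumes a realizable model class.

Theorem 2 is a worst-case statement over models with predictive beliefs in $\mathcal P$. Particular models with $\eta_*=1$ can still be easy, for example under revealing and coverage conditions.

The degree in $H$ is determined only for $\eta=0$, and only up to a logarithmic factor. For $\eta>0$, our proof gives a degree exponential in a polynomial of $\Lambda$, which grows as $p$ approaches its optimal value. We do not claim that this degree is tight. All our guarantees are statistical, and the estimators are not claimed to be computationally efficient.
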